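# The Least Probability that a Robust Fit of the Generalized Pareto Distribution Excludes Its Own Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized Pareto distribution (GPD) with shape $\xi>0$ has a finite right end point. A fit is *infeasible* if its end point does not exceed the largest observation. We ask how rarely a robust fit can be infeasible on an uncontaminated GPD sample of size $n$. For $0<\xi<1$ we find the least probability, up to a factor $1+o(1)$, among all estimators of the end point with given bounds on their sensitivity to replaced observations and on their local asymptotic median bias. The sensitivity bound may be any number above a finite threshold depending on $\xi$. The least probability has order $n^{1-1/(2\xi)}$ for $\xi<1/2$, and it tends to a positive constant for $1/2\le\xi<1$. For $\xi\ge1$ the obstruction disappears, and the probability can be made smaller than every power of $1/n$. We also show that the equations of Peng and Welsh's *Medians* estimator have no feasible solution with probability tending to $1/2$ when $1/2<\xi<1$. Near the true parameter, the equations of the *minimum density power divergence estimator* (MDPDE) with tuning constant $\alpha$ lack a feasible solution at the rates above when $0<\xi<\alpha/(1+\alpha)$. When $\alpha/(1+\alpha)<\xi<1$ such a failure is exponentially rare, but the estimating function is unbounded.

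Keywords: End point, feasibility, bounded influence, medians estimator, density power divergence, nonregular estimation.

## 1 Introduction

When a short-tailed GPD is fitted to excesses over a threshold, the fitted end point may fall below the sample maximum. The model then declares impossible an event that has been observed. This defect is well known for moments and probability weighted moments. Dupuis (1996) estimated its frequency from simulations, and Dupuis and Tsao (1998) repaired it by moving the end point up to the maximum. That repair lets one observation determine the fit, so it is not available to a robust procedure.

Juárez and Schucany (2004), JS henceforth, compared three robust estimators for the GPD: the MDPDE of Basu, Harris, Hjort, and Jones (1998), the optimal bias-robust estimator (OBRE) of Dupuis (1998), and the Medians estimator of Peng and Welsh (2001). On 500 clean samples with $n=100$ and $\xi=1/3$, Medians failed to converge 187 times, OBRE 307 times, and the MDPDE never. JS left this unexplained. It suggests a question about all estimators at once. A robust fit is meant to exclude gross errors, but how often must it exclude good observations when there are no errors at all?

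In this article we answer that question asymptotically, with the exact constant for $0<\xi<1$. We know of no earlier lower bound for the probability of infeasibility, nor of an asymptotic equivalent for any of these three estimators. The constant comes from Hampel's problem of minimizing variance under a bound on influence (Hampel, Ronchetti, Rousseeuw, and Stahel, 1986; Rieder, 1994). Ruckdeschel and Horbenko (2013) developed that theory for the GPD, for asymptotically linear estimators and finite Fisher information. Our lower bound needs neither assumption. Its proof combines a coupling with Pfanzagl's (1970) Neyman–Pearson argument for median unbiased estimators, in the spirit of Huber's (1968) robust confidence limits. Our measure of robustness is a local version of the empirical sensitivity of Iverson, Kamath, Mouzakis, and Smith (2026). Jaffe, Yang, García Trillos, and Sen (2026) obtain variance–sensitivity bounds for unbiased estimators, including in the nonregular uniform model, under a different notion of sensitivity.

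Section 2 states the general results. Section 3 treats Medians, MDPDE and OBRE, and Section 4 returns to the experiment of JS. Section 5 gives conclusions. The proofs are in four appendices.

## 2 Infeasibility of Robust Estimators

We use the sign convention of JS, so the GPD density is $\beta^{-1}(1-\xi x/\beta)^{1/\xi-1}$. For $\xi>0$ let $\omega=\beta/\xi$ be the end point, $\tau=\log\omega$, and $\theta=(\xi,\tau)^t$. Write $F_\theta$ and $f_\theta$ for the distribution function and density. The variable $z=z_\theta(x)=-\log\{1-F_\theta(x)\}$ is standard exponential under $F_\theta$, and the score for $\theta$ is

$$S_\theta=\frac1\xi\left(z-1,\ (1-\xi)e^{\xi z}-1\right)^t,\qquad 0\le x<\omega. \tag{1}$$

It is integrable with mean zero for $0<\xi<1$, but has infinite variance for $1/2\le\xi<1$.

Let $X_1,\dots,X_n$ be a random sample from $F=F_{\theta_0}$, $\xi_0>0$, with empirical distribution function $F_n$ and maximum $X_{(n)}$. Unmarked $P$, $E$ and $S$ refer to $\theta_0$. An *estimator* $T_n$ of $\tau$ is a symmetric function of the sample with values in $[-\infty,\infty]$. A fit with nonpositive shape has $T_n=\infty$. We take estimators to be Borel functions or suprema over sections of Borel sets, and we complete all probability measures. The probability of infeasibility is

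$$p_n=P(T_n\le\log X_{(n)}).$$

Let $D_n(k)$ be the supremum of the absolute change in $T_n$ when at most $k$ observations are replaced by arbitrary nonnegative numbers. We set $D_n(k)=\infty$ if an infinite value of $T_n$ is involved. For constants $c>0$ and $b\ge0$ consider two conditions.

**(R$_c$)** $D_n(k_n)\le ck_n/n+o_P(n^{-1/2})$ for every sequence of integers $k_n=O(\sqrt n)$.

**(M$_b$)** For every $h\in\mathbb R^2$ and $\eta>0$, with $\theta_n=(\xi_n,\tau_n)^t=\theta_0+h/\sqrt n$,
$$\liminf_{n\to\infty}P_{\theta_n}\{\sqrt n(T_n-\tau_n)\le b+\eta\}\ge1/2 .$$

We say that $T_n$ has *bounded sensitivity* if (R$_c$) holds for some $c$. This is the sample counterpart of an influence function whose range has length at most $c$. Condition (M$_b$) limits the upward median bias to $b/\sqrt n$. Some such limit is needed, since a grossly inflated end point avoids infeasibility trivially. Neither condition requires asymptotic linearity or a limit distribution.

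### 2.1 The Least Probability

Let $Z$ be standard normal with distribution function $\Phi$, and define

$$\mu_n=n^{1-1/(2\xi_0)},\qquad \pi_n(\sigma,b)=1-E\exp\left\{-\mu_n(\sigma Z-b)_+^{1/\xi_0}\right\}. \tag{2}$$

Fix $\sigma>0$. For $\xi_0=1/2$, $\pi_n(\sigma,b)$ is a positive constant. Otherwise dominated convergence gives

$$\pi_n(\sigma,b)\sim\mu_nE(\sigma Z-b)_+^{1/\xi_0}\quad(\xi_0<1/2),\qquad \pi_n(\sigma,b)\to\Phi(-b/\sigma)\quad(\xi_0>1/2). \tag{3}$$

For $0<\xi<1$ let $\mathcal I_\xi$ be the set of bounded functions $\phi$ of a standard exponential variable $z$ with $E\phi=0$ and $E\phi S_\theta=(0,1)^t$. These are the possible bounded influence functions for $\tau$. With $\operatorname{osc}\phi=\operatorname{ess\,sup}\phi-\operatorname{ess\,inf}\phi$, put

$$c_*(\xi)=\inf_{\phi\in\mathcal I_\xi}\operatorname{osc}\phi,\qquad \sigma_c^2(\xi)=\inf\{E\phi^2:\phi\in\mathcal I_\xi,\ \operatorname{osc}\phi\le c\}. \tag{4}$$

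Lemma 2 shows that $c_*$ is finite, and that for $c>c_*$ the second infimum is positive and attained by a clipped linear combination of the scores. Write $\sigma_c=\sigma_c(\xi_0)$.

**Theorem 1.** *Let $0<\xi_0<1$, $c>c_*(\xi_0)$ and $b\ge0$.*

*(a) Every estimator satisfying (R$_c$) and (M$_b$) has $p_n\ge\{1+o(1)\}\pi_n(\sigma_c,b)$.*

*(b) There is a scale equivariant estimator, depending only on $c$ and $b$, that at every such $\theta_0$ satisfies (R$_c$) and (M$_b$), is $\sqrt n$-consistent, and has $p_n\sim\pi_n(\sigma_c,b)$.*

*(c) Every scale equivariant estimator that satisfies (R$_c$) and is $\sqrt n$-consistent at $\theta_0$ has $\liminf p_n/\min(1,\mu_n)>0$, whether or not (M$_b$) holds.*

Condition (R$_c$) becomes weaker as $c$ grows, so the requirement $c>c_*$ excludes no estimator of bounded sensitivity from the lower bounds. For $\xi_0<1/2$, Lemma 2 also gives

$$\sigma_c^2\downarrow\sigma_\infty^2=\frac{(1-2\xi_0)(1-\xi_0)^2}{\xi_0^2}\qquad\text{as }c\to\infty. \tag{5}$$

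In that range $\pi_n(\sigma_\infty,b)$ is therefore an asymptotic lower bound under (M$_b$), however weak the required robustness.

### 2.2 Very Short Tails

The bound gets worse as the tail shortens, but this trend stops at the uniform distribution.

**Theorem 2.** *There is a scale equivariant estimator that, at every $\theta_0$ with $\xi_0\ge1$, satisfies (R$_1$) and (M$_0$), is $\sqrt n$-consistent, and has $p_n=O(\exp(-n^{1/13}))$.*

Theorems 1 and 2 together with (3) give the following.

**Corollary 1.** *Let $\xi_0>0$. A scale equivariant estimator that at $\theta_0$ is $\sqrt n$-consistent, has bounded sensitivity, and is feasible with probability tending to one exists if and only if $\xi_0\notin[1/2,1)$.*

## 3 Application to Three Estimators

Medians, MDPDE and OBRE solve equations involving the scores of all the observations. These are defined only at *feasible* parameters, those with $\xi X_{(n)}<\beta$. For these estimators the obstruction appears as the absence of a solution.

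### 3.1 Medians

This estimator equates the sample medians of the scores for $(\xi,\beta)$ to their population medians. In terms of $z$, the shape score with $\beta$ held fixed is

$$s_\xi(z)=\frac z\xi+\frac{1-\xi}{\xi^2}(1-e^{\xi z}), \tag{6}$$

extended to $\xi=0$ by continuity. For $\xi<1$ there are unique $0<z_1<z_2$ with $s_\xi(z_1)=s_\xi(z_2)$ and $e^{-z_1}-e^{-z_2}=1/2$ (Appendix IV). At $\xi=\xi_0$ put $u=e^{-z_2}$ and

$$\gamma(t)=\xi_0^{-1}(-t\log t,\ t^{1-\xi_0}-t),\qquad v=\gamma(1/2),\qquad w=\gamma(u+1/2)-\gamma(u),$$

$$\sigma_M^2=\frac{(v_1^2+w_1^2)/4+2v_1w_1(u-1/4)}{(v_1w_2-v_2w_1)^2}. \tag{7}$$

**Theorem 3.** *Let $0<\xi_0<1$. The probability that the Medians equations have no feasible solution anywhere in the parameter space is asymptotic to $\pi_n(\sigma_M,0)$. In particular, it tends to $1/2$ if $1/2<\xi_0<1$.*

### 3.2 MDPDE and OBRE

For $\alpha>0$ the MDPDE of JS minimizes

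$$H_\alpha(\theta)=\int f_\theta^{1+\alpha}\,dx-\left(1+\frac1\alpha\right)\int f_\theta^\alpha\,dF_n$$

over feasible parameters. Its estimating function is $\psi_\theta=S_\theta f_\theta^\alpha-\int S_\theta f_\theta^{1+\alpha}dx$. The OBRE with constant $c_0$ has estimating function $\psi_\theta=\zeta\min(1,c_0/|\zeta|)$, where $\zeta=C_\theta(S_\theta-a_\theta)$. Here $C_\theta$ is a nonsingular standardizing matrix and $a_\theta$ makes $E_\theta\psi_\theta=0$. For a bounded estimating function put

$$\Gamma=E\psi_{\theta_0}S^t,\qquad \sigma_\psi^2=\left[\Gamma^{-1}E(\psi_{\theta_0}\psi_{\theta_0}^t)(\Gamma^{-1})^t\right]_{22}. \tag{8}$$

**Theorem 4.** *Let $0<\xi_0<1$, and let $N$ be a sufficiently small closed ball centered at $\theta_0$.*

*(a) If $\xi_0<\alpha/(1+\alpha)$, the estimating function of the MDPDE is bounded. The probability that $H_\alpha$ has no feasible stationary point in $N$ is asymptotic to $\pi_n(\sigma_\psi,0)$.*

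*(b) If $\xi_0>\alpha/(1+\alpha)$, the estimating function is unbounded. Except with probability exponentially small in $n$, $H_\alpha$ has a feasible local minimum in the interior of $N$.*

*(c) Suppose $C_\theta$ and $a_\theta$ exist and are continuous near $\theta_0$. Then the probability that the OBRE equations have no feasible solution in $N$ is asymptotic to $\pi_n(\sigma_\psi,0)$.*

Part (b) corrects Section 2.2 of JS, where a bounded influence function for $0<\xi<(1+\alpha)/(2+\alpha)$ is deduced from compactness of the support. Near the end point $|S_\theta|f_\theta^\alpha$ has order $(\omega-x)^{\alpha(1/\xi-1)-1}$, which is bounded only for $\xi\le\alpha/(1+\alpha)$.

## 4 Example

Take $\xi_0=1/3$, as in the experiment of JS. Then $\mu_n=n^{-1/2}$, $\sigma_\infty^2=4/3$ and $EZ_+^3=\sqrt{2/\pi}$. Every estimator with bounded sensitivity satisfying (M$_0$) is infeasible with probability asymptotically at least $(4/3)^{3/2}\sqrt{2/(\pi n)}\approx1.23/\sqrt n$.

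For Medians, $u\approx0.1448$, $v\approx(1.0397,0.3899)$ and $w\approx(0.0093,-0.0882)$. Thus $\sigma_M\approx5.43$, and the probability of having no solution is asymptotically about $128/\sqrt n$. Table 1 evaluates (2) in both cases.

Table 1: Rounded values of $\pi_n(\sigma,0)$ for $\xi_0=1/3$.

| $n$ | $10^2$ | $10^4$ | $10^6$ | $10^8$ |
|---|---|---|---|---|
| Medians, $\sigma=\sigma_M$ | 0.36 | 0.23 | 0.08 | 0.012 |
| Lower bound, $\sigma=\sigma_\infty$ | 0.08 | 0.011 | 0.0012 | 0.00012 |

At $n=100$ the formula predicts about 181 samples out of 500 with no Medians solution, and JS recorded 187 failures. Our theorems give no error bound at $n=100$, but the agreement suggests that in most of those samples there was no solution to find.

JS used $\alpha=0.1$, so $\xi_0>\alpha/(1+\alpha)=1/11$. The perfect record of their MDPDE agrees with Theorem 4(b), and it was obtained where the influence function grows like $(\omega_0-x)^{-0.8}$. Since $\pi_n(\sigma,0)<1/2$, our formula cannot account for all 307 failures of the OBRE.

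## 5 Concluding Remarks

For short-tailed excesses, three conclusions follow. (1) When $0<\xi<1$, observations beyond the end point of an accurate robust fit occur at a predictable rate even with clean data, so they need not be gross errors. (2) Failure of a robust algorithm to converge may mean that no estimate exists, in which case a better algorithm cannot help. (3) For $1/2<\xi<1$ and $c>c_*$, holding the limiting probability of infeasibility to $\epsilon<1/2$ under (R$_c$) requires allowing an upward median bias of $\sigma_c\Phi^{-1}(1-\epsilon)/\sqrt n$ in the log end point, and this amount suffices.

We have assumed exact GPD samples with a known threshold. We have not treated $\xi_0\le0$, or the boundary case $\xi_0=\alpha/(1+\alpha)$ of Theorem 4.

## Appendix I: From Underestimation to Infeasibility

Write $\|\cdot\|$ for the supremum norm, $G$ for the empirical distribution function of an arbitrary sample of size $n$, and $W_n=\sqrt n(\tau_0-T_n)$. We use the inequality of Massart (1990),

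$$P(\sqrt n\|F_n-F\|\ge t)\le2e^{-2t^2},\qquad t\ge0. \tag{9}$$

**Lemma 1.** *Let $0<\xi_0<1$, $\sigma>0$ and $b\ge0$, and let $T_n$ have bounded sensitivity.*

*(a) If $\liminf P(W_n\ge y)\ge\Phi(-(y+b)/\sigma)$ for all $y>0$, then $\liminf p_n/\pi_n(\sigma,b)\ge1$.*

*(b) Suppose $W_n\rightsquigarrow N(-b,\sigma^2)$. Suppose also that there are $K,\delta>0$ such that, for large $n$, every sample with $\|G-F\|\le\delta$ has*
$$|T_n-\tau_0|\le K(\|G-F\|+n^{-1/2}). \tag{10}$$
*Then $p_n\sim\pi_n(\sigma,b)$.*

*Proof.* The variables $Y_i=\sqrt n(\tau_0-\log X_i)$ have distribution function $J_n(y)=(1-e^{-y/\sqrt n})^{1/\xi_0}$, $y>0$. We have $p_n=P(W_n\ge\min_iY_i)$ and $nJ_n(y)\sim\mu_ny^{1/\xi_0}$.

If $\xi_0>1/2$, then $\min_iY_i\to0$ in probability. Hence $P(W_n\ge y)-o(1)\le p_n\le P(W_n\ge0)$ for each $y>0$. Both parts follow from (3) on letting $y\downarrow0$.

Now let $\xi_0\le1/2$. By symmetry,

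$$p_n=\int_0^\infty r_n(y)\,nJ_n'(y)\{1-J_n(y)\}^{n-1}dy, \tag{11}$$

where $r_n(y)$ is the probability that $W_n\ge y$ given $Y_n=y$ and $Y_i>y$ for all $i<n$.

A sample with this conditional law can be made from an unconditional one. Set $Y_n=y$, and redraw every other $Y_i\le y$ from its law conditioned to exceed $y$. Since $nJ_n(y)=O(1)$, this replaces $O_P(1)$ observations. By bounded sensitivity it changes $W_n$ by $o_P(1)$. Therefore $\liminf r_n(y)\ge\Phi(-(y+b)/\sigma)$ in (a), and $r_n(y)$ converges to this value in (b).

The weight multiplying $r_n(y)$ in (11), divided by $\mu_n$, tends to $\xi_0^{-1}y^{1/\xi_0-1}$ if $\xi_0<1/2$ and to $2ye^{-y^2}$ if $\xi_0=1/2$. In either case, integrating $\Phi(-(y+b)/\sigma)=P(\sigma Z-b\ge y)$ against the limit gives $\lim\pi_n(\sigma,b)/\mu_n$. Fatou's lemma proves (a) and the lower bound in (b).

For the upper bound, intersect the event of infeasibility with $\{\|F_n-F\|\le\delta\}$. By (9) this removes probability $o(\mu_n)$. On the intersection, $W_n\ge y$ forces $\sqrt n\|F_n-F\|\ge y/K-1$. Fixing one observation moves $F_n$ by at most $1/n$, and $nJ_n'(y)\le\mu_n\xi_0^{-1}y^{1/\xi_0-1}$. So the correspondingly reduced integrand of (11), divided by $\mu_n$, is at most

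$$2\xi_0^{-1}y^{1/\xi_0-1}\exp\{-2(y/K-2)_+^2\}.$$

This is integrable, and the reverse Fatou lemma finishes the proof. ∎

## Appendix II: The Lower Bound

For $0<\xi_0<1$ the model is differentiable in $L^1$:

$$\int|f_{\theta_0+h}-f_{\theta_0}-h^tSf_{\theta_0}|\,dx=o(|h|). \tag{12}$$

Indeed, since $1/\xi-1>0$, $f_\theta(x)$ is absolutely continuous along parameter segments near $\theta_0$. Its gradient is $S_\theta f_\theta$, taken as zero beyond the end point. As $\theta\to\theta_0$ this gradient converges almost everywhere, and the $L^1$ norms of its components converge by (1). It therefore converges in $L^1$ by Scheffé's lemma, which gives (12).

**Lemma 2.** *The number $c_*(\xi)$ is finite for $0<\xi<1$, and $\Xi_c=\{\xi\in(0,1):c_*(\xi)<c\}$ is open. For $\xi\in\Xi_c$, the second problem in (4) has a unique solution $\varphi_\xi\ne0$, which is $L^2$-continuous in $\xi$. For some $\lambda\in\mathbb R^2$ and $a\in\mathbb R$,*

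$$\varphi_\xi=\min\{\max(\lambda^tS_\theta,a),a+c\},\qquad \lambda_2-cE(\lambda^tS_\theta-\varphi_\xi)_+=\sigma_c^2(\xi). \tag{13}$$

*Moreover (5) holds for $\xi_0<1/2$.*

*Proof.* All functions here are functions of $z$. Since $1$, $z$ and $e^{\xi z}$ are linearly independent, there is a bounded $g=(g_1,g_2)^t$ with $Eg=0$ and $ES_\theta g^t$ equal to the identity. Then $g_2\in\mathcal I_\xi$, so $c_*<\infty$.

Let $c>c_*(\xi)$ and choose $\phi^\circ\in\mathcal I_\xi$ with $\operatorname{osc}\phi^\circ<c$. The set $\mathcal C=\{\phi:E\phi=0,\ \operatorname{osc}\phi\le c\}$ is convex, uniformly bounded and $L^2$-closed, hence weakly compact. The map $\phi\mapsto E\phi S_\theta$ is weakly continuous on $\mathcal C$ because $S_\theta$ is integrable. So a minimizer $\varphi_\xi$ exists. It is unique by strict convexity, and nonzero by the constraint.

The convex function $y\mapsto\inf\{E\phi^2:\phi\in\mathcal C,\ E\phi S_\theta=y\}$ is finite near $(0,1)^t$, as the functions $\phi^\circ+d^tg$ with $d$ small show. Let $2\lambda$ be a subgradient there. Then $\varphi_\xi$ minimizes $E(\phi^2-2\phi\lambda^tS_\theta)$ over $\mathcal C$. Centering $\phi$ does not increase this expression, so $\varphi_\xi$ also minimizes it over all $\phi$ with $\operatorname{osc}\phi\le c$.

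Choose $a$ with $a\le\varphi_\xi\le a+c$. Pointwise minimization over $[a,a+c]$ gives the first formula in (13). The residual $\rho=\lambda^tS_\theta-\varphi_\xi$ has mean zero, so

$$E\varphi_\xi\rho=(a+c)E\rho_+-aE\rho_-=cE\rho_+.$$

Thus $\lambda_2=E\varphi_\xi\lambda^tS_\theta=\sigma_c^2(\xi)+cE\rho_+$, which is the second formula.

If $\xi_j\to\xi$, the scores converge in $L^1$. Any member of $\mathcal I_\xi$ therefore becomes a member of $\mathcal I_{\xi_j}$ on adding $d_j^tg$ for suitable $d_j\to0$. Applied to $\phi^\circ$, this shows that $\Xi_c$ is open. Applied to $(1-\epsilon)\varphi_\xi+\epsilon\phi^\circ$ with $\epsilon$ arbitrarily small, it gives $\limsup\sigma_c(\xi_j)\le\sigma_c(\xi)$. Every weak limit point of $\varphi_{\xi_j}$ then lies in $\mathcal C\cap\mathcal I_\xi$ and has norm at most $\sigma_c(\xi)$, so it equals $\varphi_\xi$. The bound on the norms makes the convergence strong.

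For $\xi<1/2$ the information matrix has entries $I_{11}=\xi^{-2}$, $I_{12}=\{\xi(1-\xi)\}^{-1}$ and $I_{22}=(1-2\xi)^{-1}$. Every $\phi\in\mathcal I_\xi$ has projection $(0,1)I^{-1}S_\theta$ on the span of the scores, and the variance $(I^{-1})_{22}$ of this projection is the expression in (5). Truncating the projection, centering it and correcting it with $g$ gives members of $\mathcal I_\xi$ that converge to it in $L^2$. This proves (5). ∎

The next lemma is the main step. For $\xi_0\ge1/2$, moving the end point by order $n^{-1/2}$ does not give a contiguous alternative. We split the move into a contiguous part and a part that alters only $O(\sqrt n)$ observations. Condition (R$_c$) limits the response to the second part.

**Lemma 3.** *Let $0<\xi_0<1$ and $\lambda\in\mathbb R^2$. Let $\phi$ be bounded with $E\phi=0$ and $s=(E\phi^2)^{1/2}>0$. Put $\rho=\lambda^tS-\phi$, and suppose $\kappa=\lambda_2-cE\rho_+>0$. If (R$_c$) holds, and (M$_b$) holds for all $h=-t\lambda$ with $t>0$, then*

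$$\liminf P(W_n\ge y)\ge\Phi\{-(y+b)s/\kappa\}\qquad\text{for all }y>0.$$

*Proof.* Fix $t>(y+b)/\kappa$ and $\eta>0$ with $t\kappa-b-3\eta\ge y$. Let

$$\theta_n=\theta_0-t\lambda/\sqrt n,\qquad q_n=f_{\theta_0}(1-t\phi/\sqrt n).$$

For large $n$, $q_n$ is a density. Let $Q_n$ be the law of a sample from it. Since $\phi$ is bounded, a Taylor expansion and the central limit theorem show that $\Lambda_n=\log(dQ_n/dP)$ tends in law to $N(-t^2s^2/2,t^2s^2)$ under $P$ and to $N(t^2s^2/2,t^2s^2)$ under $Q_n$. Hence $Q_n$ is contiguous to $P$, and (R$_c$) holds under $Q_n$ too.

By (12) and $E\rho=0$, the total variation distance between $q_n$ and $f_{\theta_n}$ is $\{tE\rho_++o(1)\}/\sqrt n$. Couple a sample $X'$ from $q_n$ with a sample $X''$ from $f_{\theta_n}$, maximally in each coordinate and independently across coordinates. With probability tending to one they differ in at most $\lceil(tE\rho_++\eta/c)\sqrt n\rceil$ places. Applying (R$_c$) at $X'$ gives, with probability tending to one,

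$$\sqrt n\,|T_n(X')-T_n(X'')|\le ctE\rho_++2\eta .$$

By (M$_b$), $\sqrt n\{T_n(X'')-\tau_0\}\le-t\lambda_2+b+\eta$ with probability at least $1/2-o(1)$. Thus the event $\mathcal A_n=\{W_n\ge y\}$ has $Q_n(\mathcal A_n)\ge1/2-o(1)$.

Let $\mathcal B_n=\{\Lambda_n\ge t^2s^2/2\}$. The Neyman–Pearson inequality gives

$$Q_n(\mathcal A_n)-e^{t^2s^2/2}P(\mathcal A_n)\le Q_n(\mathcal B_n)-e^{t^2s^2/2}P(\mathcal B_n).$$

Since $Q_n(\mathcal B_n)\to1/2$ and $P(\mathcal B_n)\to\Phi(-ts)$, we obtain $\liminf P(\mathcal A_n)\ge\Phi(-ts)$. Now let $t\downarrow(y+b)/\kappa$. ∎

*Proof of Theorem 1(a) and (c).* For (a), take $\lambda$ and $\phi=\varphi_{\xi_0}$ from Lemma 2. Then $s=\sigma_c$, and $\kappa=\sigma_c^2$ by (13). Lemmas 3 and 1(a) give the result.

For (c), take $\lambda=(0,1)^t$ and a nonzero bounded centered $\phi$ with $cE|\lambda^tS-\phi|<1$, so that $\kappa>0$. By $\sqrt n$-consistency there is $b\ge0$ with $P\{\sqrt n(T_n-\tau_0)\le b\}\ge1/2$ for large $n$. Scale equivariance turns this into (M$_b$) for every $h=-t\lambda$. The same two lemmas give $p_n\ge\{1+o(1)\}\pi_n(\kappa/s,b)$, and (c) follows from (2) and (3). ∎

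## Appendix III: Attaining the Bound

Let $0<\xi_0<1$. Consider a family $\psi_\theta:[0,\infty)\to\mathbb R^d$, indexed by a set of GPD parameters containing a neighborhood of $\theta_0$. Call it *regular* if:

- its members are uniformly bounded and have uniformly bounded total variation;
- $E_\theta\psi_\theta=0$ for each $\theta$;
- $\psi_\theta\to\psi_{\theta_0}$ in $F$-measure as $\theta\to\theta_0$.

Put $\Gamma=E\psi_{\theta_0}S^t$. Integration by parts and (12) give, for some constant $V$,

$$\Big|\int\psi_\theta\,d(G-F)\Big|\le V\|G-F\|,\qquad \int\psi_\theta\,dF=-\Gamma(\theta-\theta_0)+o(|\theta-\theta_0|). \tag{14}$$

The first inequality holds for any two distribution functions on $[0,\infty)$.

**Lemma 4.** *Let $\psi_\theta$ be regular and $\theta_n=\theta_0+h/\sqrt n$. Under $P_{\theta_n}$ there are $Z_n\rightsquigarrow N(0,E\psi_{\theta_0}\psi_{\theta_0}^t)$ such that, for each $C$, uniformly in $|\theta-\theta_0|\le C/\sqrt n$,*

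$$\int\psi_\theta\,dF_n=\Gamma(\theta_n-\theta)+Z_n/\sqrt n+o_P(n^{-1/2}).$$

*Proof.* By (12) and dominated convergence,

$$\int\psi_\theta\,dF_{\theta_n}=\int\psi_\theta(f_{\theta_n}-f_\theta)\,dx=\Gamma(\theta_n-\theta)+o(n^{-1/2})$$

uniformly. Put $Z_n=\sqrt n\int\psi_{\theta_0}d(F_n-F_{\theta_n})$. Its limit law follows from the Lindeberg theorem.

Write $X_i=F_{\theta_n}^{-1}(U_i)$ with $U_i$ uniform. The remaining term is $n^{-1/2}$ times the uniform empirical process evaluated at $(\psi_\theta-\psi_{\theta_0})\circ F_{\theta_n}^{-1}$. These functions have uniformly bounded supremum and variation, and their $L^2$ norms tend to zero uniformly. Functions with given bounds on supremum and variation form a Donsker class (van der Vaart, 1998, Example 19.11). Asymptotic equicontinuity makes the remaining term $o_P(n^{-1/2})$. ∎

Both constructions start from the estimator of Pickands (1975). With $\hat x_{.5}$ and $\hat x_{.75}$ the sample median and upper quartile, it is

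$$\tilde\xi=\log_2\frac{\hat x_{.5}}{\hat x_{.75}-\hat x_{.5}},\qquad \tilde\tau=\log\frac{\hat x_{.5}}{1-2^{-\tilde\xi}} .$$

For any $\xi_0>0$ this is a smooth function of two quantiles at which $f_{\theta_0}$ is positive and continuous. Hence

$$|\tilde\theta-\theta_0|\le K\|G-F\|\quad\text{whenever }\|G-F\|\text{ is small enough.} \tag{15}$$

*Proof of Theorem 1(b).* For $\xi\in\Xi_c$ let $\psi_\theta(x)=\varphi_\xi(z_\theta(x))$ for $x<\omega$, and $\psi_\theta(x)=0$ otherwise. Define the one-step estimator

$$T_n=\tilde\tau+\int\psi_{\tilde\theta}\,dF_n+b/\sqrt n,$$

with $T_n=\infty$ if $\tilde\xi$ is undefined or outside $\Xi_c$. It is scale equivariant.

All values of $\psi_\theta$ lie in $[a,a+c]$, since this interval contains $E\varphi_\xi=0$. Its variation is at most $3c$, since $\lambda^tS_\theta$ is convex or concave in $z$. As $\theta\to\theta_0$, Lemma 2 gives $(\varphi_\xi-\varphi_{\xi_0})\circ z_\theta\to0$ in $F_\theta$-measure, hence in $F$-measure by (12). Also $\varphi_{\xi_0}\circ z_\theta\to\psi_{\theta_0}$ pointwise on $[0,\omega_0)$. So the family is regular, with $\Gamma=(0,1)$. By (14) and (15), $T_n$ satisfies (10).

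Now replace at most $k_n=O(\sqrt n)$ observations of a sample from $F_{\theta_n}$. By (15), the new $\tilde\theta$ is within $O_P(n^{-1/2})$ of $\theta_0$, uniformly over replacements. The replacement changes the average of any $\psi_\theta$ by at most $ck_n/n$. Lemma 4 then gives, uniformly over replacements,

$$\left|T_n-\tau_n-(Z_n+b)/\sqrt n\right|\le ck_n/n+o_P(n^{-1/2}),$$

where $Z_n\rightsquigarrow N(0,\sigma_c^2)$ is computed from the original sample. Taking $k_n=0$ gives (M$_b$) and, at $h=0$, $W_n\rightsquigarrow N(-b,\sigma_c^2)$. Comparing general $k_n$ with $k_n=0$ gives (R$_c$). Lemma 1(b) completes the proof. ∎

*Proof of Theorem 2.* Let $j_n=\lceil n^{2/3}\rceil$ and

$$T_n=\log X_{(n-j_n)}-\log\{1-(j_n/n)^{\tilde\xi}\}+n^{-3/5},$$

with $T_n=\infty$ when this is undefined. Under $P_{\theta_n}$ write $X_{(n-j)}=e^{\tau_n}(1-U_{(j+1)}^{\xi_n})$, where the $U_{(j)}$ are uniform order statistics. Consider the event

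$$\|F_n-F_{\theta_n}\|\le n^{-1/3},\qquad |U_{(j+1)}-j/n|\le n^{-5/8}\quad\text{for }0\le j\le2j_n .$$

A violation of the second condition requires a binomial count with mean $O(n^{2/3})$ to deviate by order $n^{3/8}$. Bernstein's inequality, a union bound and (9) show that the event fails with probability $O(\exp(-n^{1/13}))$.

On the event, replace at most $k_n=O(\sqrt n)$ observations. By (15), $\tilde\xi-\xi_n=O(n^{-1/3})$, so

$$(j_n/n)^{\tilde\xi}-(j_n/n)^{\xi_n}=O(n^{-2/3}\log n).$$

The new order statistic of rank $n-j_n$ lies between the old ones of ranks $n-j_n\pm k_n$. It therefore equals $e^{\tau_n}(1-t^{\xi_n})$ for some $t$ with $|t-j_n/n|\le k_n/n+n^{-5/8}$. Since $\xi_0\ge1$ and $\xi_n-\xi_0=O(n^{-1/2})$, the derivative of $\log(1-t^{\xi_n})$ has absolute value at most $1+o(1)$ for $t\sim n^{-1/3}$. Consequently

$$|T_n-\tau_n-n^{-3/5}|\le\{1+o(1)\}k_n/n+O(n^{-5/8}).$$

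This gives (R$_1$), (M$_0$) and $\sqrt n$-consistency. With $h=0$ and $k_n=0$ it also gives $T_n>\tau_0\ge\log X_{(n)}$ on the event, for large $n$. ∎

## Appendix IV: Solutions of Estimating Equations

**Lemma 5.** *Let $0<\xi_0<1$. Let $\psi_\theta$, $\theta\in N$, be regular with $d=2$ and $\Gamma$ nonsingular. Suppose $|\int\psi_\theta dF|$ is bounded away from zero outside each neighborhood of $\theta_0$. To each sample assign a set $R(G)\subset N$ of solutions that is nonempty whenever $\|G-F\|$ is small enough. Suppose that, for a constant $K_0$,*

$$\Big|\int\psi_\theta\,dG\Big|\le K_0\times(\text{largest jump of }G)\qquad\text{for all }\theta\in R(G). \tag{16}$$

*Then the probability that $R(F_n)$ has no feasible member is asymptotic to $\pi_n(\sigma_\psi,0)$.*

*Proof.* Let $T_n$ be the supremum of $\tau$ over $R(G)$, with $\sup\emptyset=-\infty$. The probability in question is $p_n$ for this estimator. The largest jump of $G$ is at most $2\|G-F\|$, so every solution has $|\int\psi_\theta dF|\le(V+2K_0)\|G-F\|$. By the separation assumption and (14), $|\theta-\theta_0|\le K\|G-F\|$ when $\|G-F\|$ is small. This gives (10).

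If $G$ comes from $F_n$ by at most $k_n=O(\sqrt n)$ replacements, then $\|G-F_n\|\le k_n/n$, and almost surely the jumps of $G$ are at most $(k_n+1)/n$. All solutions are within $O_P(n^{-1/2})$ of $\theta_0$. Lemma 4 yields, for a constant $c$ and uniformly over such $G$ and $\theta\in R(G)$,

$$|\theta-\theta_0-\Gamma^{-1}Z_n/\sqrt n|\le ck_n/n+o_P(n^{-1/2}).$$

Hence (R$_c$) holds and $W_n\rightsquigarrow N(0,\sigma_\psi^2)$. Also $\sigma_\psi>0$, because $E\Gamma^{-1}\psi_{\theta_0}S^t$ is the identity. Lemma 1(b) applies. ∎

*Proof of Theorem 3.* Put $L=\log2$. Index the GPD by its shape $\xi$ and median $m$, so that $x=mQ_\xi(z)$ with $Q_\xi(z)=(1-e^{-\xi z})/(1-2^{-\xi})$.

*Step 1: the equations.* Let $\xi<1$. The scale score multiplied by $\beta$ is a strictly increasing function of $x/m$. The shape score (6) is strictly concave, vanishes at zero, tends to $-\infty$, and has its maximum at $z^*=-\xi^{-1}\log(1-\xi)$.

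Moreover $s_\xi(L)>0$. For $\xi\ge0$ this holds because $z^*\ge1$. For $\xi=-k<0$, the inequality $1-e^{-t}\ge t/(1+t)$ gives

$$k^2s_\xi(L)=(1+k)(1-e^{-kL})-kL>0.$$

So $z_1,z_2$ exist and are unique, with $0<z_1<L<z_2$. They are continuous in $\xi$ by the implicit function theorem. The shape score is at least its population median exactly on $[Am,Bm]$, where $A=Q_\xi(z_1)$ and $B=Q_\xi(z_2)$.

At and beyond a finite end point, extend the scale and shape scores by their limits $+\infty$ and $-\infty$. Let $R(G)$ be the set of solutions with $\xi<1$ of the extended equations. Its feasible members are exactly the solutions with $\xi<1$ of the original equations. At most half of a sample lies strictly on either side of its median. Thus (16) holds with $K_0=3$ for the regular family

$$\psi_\theta(x)=\left(1\{x\le m\}-\tfrac12,\ 1\{Am\le x\le Bm\}-\tfrac12\right)^t.$$

*Step 2: separation.* We have $\partial_\xi\log Q_\xi(z)=\nu(L)-\nu(z)$, where $\nu(z)$ is the mean of the density proportional to $e^{-\xi t}$ on $[0,z]$. Since $\nu$ is strictly increasing,

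$$\partial_\xi Q_\xi(z)>0\quad(0<z<L),\qquad \partial_\xi Q_\xi(z)<0\quad(z>L). \tag{17}$$

Let $m_0$ be the true median and $\chi(\xi)=F(Bm_0)-F(Am_0)-1/2$. For each $\xi$, the interval $m_0[Q_{\xi_0}(z_1),Q_{\xi_0}(z_2)]$ has $F$-probability $1/2$ and lies in the interior of the support. By (17), $[Am_0,Bm_0]$ strictly contains it if $\xi<\xi_0$, and is strictly contained in it if $\xi>\xi_0$. So $\chi(\xi)$ has the sign of $\xi_0-\xi$.

It remains to examine the two ends of the range. As $\xi\uparrow1$, $z_2>z^*\to\infty$ and $z_1\to L$. Thus $(A,B)\to(1,2)$ and $\chi\to F(2m_0)-1$. This limit is negative because $2m_0<\omega_0$.

As $\xi=-k\to-\infty$, $z_1<z^*\to0$ and $z_2=L+2z_1+O(z_1^2)$. The equation $ks_\xi(z_1)=ks_\xi(z_2)$ gives $e^{-kz_1}\to L$. Hence $(A,B)\to(0,L^{-2})$ and $\chi\to F(m_0/L^2)-1/2>0$.

Now if $\int\psi_\theta dF\to0$ along a sequence, the first component forces $m\to m_0$, and the second then forces $\xi\to\xi_0$. This is the separation required in Lemma 5.

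*Step 3: the variance.* By (12), $\Gamma$ is the derivative of $\theta\mapsto\int\psi_{\theta_0}dF_\theta$ at $\theta_0$. In the coordinates $(\xi,m)$, the first component has zero $\xi$-derivative and nonzero $m$-derivative. The second has positive $\xi$-derivative by (17). So $\Gamma$ is nonsingular.

In the coordinates $(\xi,\tau)$, the gradient of $1-F_\theta(x)$ at $\theta_0$ is $\gamma(1-F(x))$, so the rows of $\Gamma$ are $-v$ and $w$. The components of $\psi_{\theta_0}$ have variances $1/4$ and covariance $u-1/4$. Thus (8) reduces to (7).

*Step 4: existence for the extended equations.* Fix $0<\xi_-<\xi_0<\xi_+<1$ and let $\|G-F\|$ be small. The central order statistics are then close to $m_0$. For $\xi\in[\xi_-,\xi_+]$, monotonicity gives a unique solution $m(\xi)$ of the scale equation between them, and it is continuous in $\xi$.

Along this curve, the sample median of the shape scores minus its population value is continuous, with values in $[-\infty,\infty)$. At $\xi_-$ it is positive, because $\chi(\xi_-)>0$ puts more than half the sample in $(Am,Bm)$. At $\xi_+$ it is negative, because less than half lies in $[Am,Bm]$. It therefore has a zero, and $R(G)\ne\emptyset$. All conditions of Lemma 5 now hold.

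*Step 5: shapes $\xi\ge1$.* Here (6) is strictly increasing, so any feasible solution has $m$ between the central order statistics. Its end point is $m/(1-2^{-\xi})\le2m$. Since $2m_0<\omega_0$, this is below $X_{(n)}$ whenever $\|F_n-F\|$ is small enough. By (9), feasible solutions with $\xi\ge1$ exist with exponentially small probability, which does not affect the asymptotic equivalence. ∎

*Proof of Theorem 4.* Suppose first that $\psi_\theta(x)$ is regular and continuous in $\theta$ for each $x$, with $\Gamma$ nonsingular. By (14), separation holds on a small closed ball $N$. Also by (14), the continuous map $\theta\mapsto\theta+\Gamma^{-1}\int\psi_\theta dG$ sends $N$ into itself when $\|G-F\|$ is small. Brouwer's theorem provides a root, so Lemma 5 applies to the set of roots in $N$. For (a) and (c) it suffices to verify these three properties.

(a) Since $f_\theta^\alpha=\beta^{-\alpha}e^{-\alpha(1-\xi)z}$, the components of $S_\theta f_\theta^\alpha$ are linear combinations of

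$$e^{-\alpha(1-\xi)z},\qquad ze^{-\alpha(1-\xi)z},\qquad e^{\{\xi-\alpha(1-\xi)\}z}. \tag{18}$$

For $\xi$ near $\xi_0<\alpha/(1+\alpha)$ these have uniformly bounded variation and tend to zero uniformly as $z\to\infty$. Extending $S_\theta f_\theta^\alpha$ by zero beyond the end point gives a continuous regular family. The matrix $\Gamma=\int SS^tf_{\theta_0}^{1+\alpha}dx$ is positive definite. At feasible parameters the gradient of $H_\alpha$ is $-(1+\alpha)\int\psi_\theta dF_n$, so feasible roots and feasible stationary points coincide.

(b) The last function in (18) is now unbounded, and it occurs with a nonzero coefficient. Choose $N$ within $\alpha/(1+\alpha)<\xi<1$. The functions $f_\theta^\alpha$ are decreasing in $x$, uniformly bounded, and continuous in $\theta$. So $H_\alpha$ is continuous on $N$ and differs from its population version by $O(\|F_n-F\|)$ uniformly. The population version is, up to a constant, the density power divergence from $f_{\theta_0}$, and has its unique minimum at $\theta_0$ (Basu et al., 1998).

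Minimize $H_\alpha$ over the compact set $\{\theta\in N:\omega\ge X_{(n)}\}$, which contains $\theta_0$. By (9), except with exponentially small probability every minimizer is interior to $N$. Suppose one has $\omega=X_{(n)}$, and increase $\tau$ by $\epsilon$. The term of the largest observation lowers $H_\alpha$ by an amount of exact order $\epsilon^{\alpha(1/\xi-1)}$, while the other terms change by $O(\epsilon)$. The exponent is less than one, which contradicts minimality. So the minimizer is feasible and is a local minimum.

(c) By (1), $\psi_\theta\to c_0C_\theta e_2/|C_\theta e_2|$ as $z\to\infty$, uniformly near $\theta_0$, where $e_2=(0,1)^t$. Extending $\psi_\theta$ by this value beyond the end point makes it bounded and jointly continuous. Since $E\psi_{\theta_0}=0$,

$$\Gamma=C_{\theta_0}E\left[\min(1,c_0/|\zeta|)(S-a_{\theta_0})(S-a_{\theta_0})^t\right],$$

which is nonsingular.

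Finally, inside the support the $j$th component of $\psi_\theta$ can equal a given number $r$ only where $\zeta_j-r=0$ or $c_0^2\zeta_j^2-r^2|\zeta|^2=0$. Neither function vanishes identically, because $1,\zeta_1,\zeta_2$ are linearly independent analytic functions of $z$. Both are linear combinations of $1,z,z^2,e^{\xi z},ze^{\xi z},e^{2\xi z}$, so each has at most five zeros by Rolle's theorem. The variation of a continuous function is the integral over $r$ of the number of times it takes the value $r$. Each component therefore has variation at most $20c_0$, and the family is regular. ∎
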